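# The exact worst-case rate of the stochastic error correction for global Lanczos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rinelli, Simunec, and Vermeiren estimate $\operatorname{Tr}(f(A))$ by $m$ steps of global Lanczos, followed by a stochastic estimate of the trace of $M=f(A)-h_m(A)$, where $h_m$ is the Hermite interpolant of $f$ at the Ritz values. The sampling error is governed by $\|M\|_F$. For every $f\in C^1[-1,1]$, we determine the exponential rate in $m$, as an upper limit, of the supremum of $\|M\|_F/\sqrt n$ over symmetric matrices of any order $n$ with spectrum in $[-1,1]$. The rate is below one exactly when $f$ is analytic on an explicit closed region bounded by two cubic arcs. It is infinite when $f$ is not analytic on the interval. For the logarithm and the inverse on $[1,\kappa]$, it has a closed form and exceeds one exactly when $\kappa>9$. For analytic $f$, we also determine the rate under the size restriction $n\le q^{2m}$, for every $q>1$. The upper bounds rest on a sharp comparison theorem for logarithmic potentials.

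**Key words.** trace estimation, global Lanczos, Hermite interpolation, Gauss quadrature, lower bounds

**MSC codes.** 65F60, 65C05, 41A05, 42C05

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1,\dots,\lambda_n$. Log-determinants, entropies and traces of inverses are all sums of the form
$$\operatorname{Tr}(f(A))=\sum_{i=1}^n f(\lambda_i).$$
For large $n$ they are commonly approximated by randomized methods, such as Hutchinson's estimator [13] or XTrace and XNysTrace [7].

Bellalij, Reichel, Rodriguez, and Sadok [2] studied a deterministic alternative, based on global Lanczos and Gauss quadrature. Rinelli, Simunec, and Vermeiren [18] combined the two approaches. They run $m$ global Lanczos steps from the identity matrix and show that the error equals $\operatorname{Tr}(M)$, where $M=f(A)-h_m(A)$ and $h_m$ is the Hermite interpolant at the Ritz values. Their methods `GLHutch`, `GLXTrace` and `GLXNysTrace` estimate this trace stochastically.

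Suppose that $f$ is analytic in a Bernstein ellipse with parameter $\rho$. For well-spread Ritz values, it is argued in [18, Section 4.2] that $\|M\|_F\lesssim\sqrt n\,\rho^{-2m}$, against $\sqrt n\,\rho^{-m}$ for the Lagrange interpolant. The rigorous bound given there assumes that $f^{(2m)}$ has constant sign, and it involves $\max|f-h_m|$, which is estimated only heuristically. This leaves open what can be guaranteed without assumptions on the Ritz values.

For the Lagrange interpolant, a theorem of Erdős and Turán [8] gives the rate $\rho^{-m}$ for every spectral distribution, and Chen and Persson [3] recently found sharp near-optimality constants for Stieltjes functions. Mean convergence of Hermite interpolation has been studied for weights of Jacobi type by Nevai and Xu [16] and by Della Vecchia et al. [4]. Nevai [15] showed that for general weights Lagrange interpolation can diverge in $L^p$ with $p>2$. For arbitrary nodes in $[-1,1]$, uniform convergence is governed by the two discs of radius $2$ centered at $\pm1$ [14, Chapter 12]. Lower bounds on the number of matrix-vector products for spectral sums were given by Dereziński, Epperly, and Meyer [5]. None of these results determines the worst-case size of $M$.

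In this paper, we find the exact rate
$$\limsup_{m\to\infty}\Big(\sup_A\frac{\|M\|_F}{\sqrt n}\Big)^{1/m},$$
where $A$ ranges over symmetric matrices of all orders with spectrum in a given interval. For $f\in C^1[-1,1]$, the rate is below one if and only if $f$ is analytic in a neighborhood of
$$\{x+iy:\ 27y^2\le(1+|x|)^2(5-4|x|)\}.$$
If $f$ is not analytic on the interval, the rate is infinite. For $\log x$ and $1/x$ on $[1,\kappa]$, it equals
$$\frac{(\kappa+3)^{3/2}+\sqrt\kappa\,(\kappa-9)}{(\kappa+3)^{3/2}-\sqrt\kappa\,(\kappa-9)}.$$
Thus, for $\kappa>9$, the correction can have exponentially larger variance than Hutchinson's estimator applied directly to $f(A)$.

Exponential growth requires $n$ to grow exponentially with $m$. For analytic $f$ we therefore also determine the rate under the restriction $n\le q^{2m}$. It is strictly larger than $\rho^{-2}$ for every $q>1$, unless $f$ is entire. The lower bounds for analytic $f$ use tridiagonal matrices with a single outlying eigenvalue, and the upper bounds show that no other spectrum gives a larger rate.

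The paper is structured as follows. Section 2 introduces the error matrix and the benchmarks we compare it with. Section 3 proves a comparison theorem for the growth of the Lanczos polynomials. Section 4 determines the worst-case rate, and Section 5 treats the functions used in the experiments of [18].

### 1.1. Notation

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and trace norms, and $f[x_0,\dots,x_k]$ for divided differences. The space of polynomials of degree at most $d$ is $\mathbb P_d$, and $E_d(f,K)$ is the error of best uniform approximation from $\mathbb P_d$ on $K$.

Except in Section 5, $\sigma(A)\subset J:=[-1,1]$, and $f$ is real, continuous on $J$, and continuously differentiable on $(-1,1)$. We call $f$ *analytic on $J$* if it extends analytically to a complex neighborhood of $J$.

The letter $K$ denotes a compact interval of length $|K|>0$, and $L_K$ is the increasing affine map from $K$ onto $J$. We put
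$$\Phi_K(t)=|w|,\qquad\text{where } L_K(t)=\tfrac12(w+w^{-1}),\quad |w|\ge1.$$
The Bernstein ellipses of $K$ are $\mathcal E_K(r)=\{t:\Phi_K(t)<r\}$, for $r>1$. For $K\subset J$ we set $\gamma_K=\max_{x\in J}\Phi_K(x)$. If $f$ is analytic on $J$, then $\rho_K\in(1,\infty]$ is the largest $r$ such that $f|_K$ extends analytically to $\mathcal E_K(r)$, and $\rho=\rho_J$.

## 2. The error matrix

### 2.1. Global Lanczos and its stochastic correction

We work in exact arithmetic and assume that $A$ has more than $m$ distinct eigenvalues. Let $\mu=\frac1n\sum_i\delta_{\lambda_i}$, with orthonormal polynomials $p_0=1,p_1,\dots,p_m$. Global Lanczos started from $I_n$ computes the Jacobi matrix $T_m$ of $\mu$ [2, 18], so that
$$(xI-T_m)\,[p_0(x),\dots,p_{m-1}(x)]^T=\beta_{m+1}\,p_m(x)\,\boldsymbol e_m,\qquad 0<\beta_{m+1}\le1. \tag{2.1}$$
The Ritz values $\theta_1,\dots,\theta_m\in(-1,1)$ are the zeros of $p_m$. The approximation $\psi_m^{GL}=n\,\boldsymbol e_1^Tf(T_m)\boldsymbol e_1$ is $n$ times the Gauss rule for $\mu$, and is exact on $\mathbb P_{2m-1}$.

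Let $h_m\in\mathbb P_{2m-1}$ match $f$ and $f'$ at the Ritz values, and put $\eta_m=f-h_m$ and $M=\eta_m(A)$. Then
$$\operatorname{Tr}(f(A))-\psi_m^{GL}=\operatorname{Tr}(M),\qquad \|M\|_F=\sqrt n\,\|\eta_m\|_{L^2(\mu)}.$$
For $1<q\le\infty$, we study
$$W_m(f,q):=\sup\Big\{\frac{\|M\|_F}{\sqrt n}:\ \sigma(A)\subset J,\ n\le q^{2m}\Big\},\qquad W_m(f):=W_m(f,\infty).$$
The next proposition shows that $W_m(f)$ governs all three methods of [18].

**Proposition 2.1.** *Fix a number $s$ of Gaussian test vectors, and assume that products with $M$ are exact. For `GLHutch` and `GLXTrace`, the supremum over $A$ of the root mean square error divided by $\sqrt n$ lies between*
$$\sqrt{2/s}\;W_m(f)\qquad\text{and}\qquad\big(\sqrt{2/s}+4\sqrt s\big)W_m(f).$$
*The same holds for `GLXNysTrace` if $f^{(2m)}$ has constant sign, so that the method applies.*

*Proof.* The error of `GLHutch` is $\sqrt{2/s}\,\|M\|_F$. The other two corrections are averages of terms
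$$\boldsymbol x_i^TM\boldsymbol x_i+\big(\operatorname{Tr}(D_i)-\boldsymbol x_i^TD_i\boldsymbol x_i\big),$$
with $D_i$ independent of $\boldsymbol x_i$. For XTrace, $D_i=M-(I-P_i)M(I-P_i)$, where $P_i$ is an orthogonal projector of rank less than $s$. For XNysTrace, $D_i$ is a Nyström approximation of the semidefinite matrix $M$.

In both cases $D_i$ has rank at most $2s$ and norm at most $2\|M\|_2$. The term in parentheses therefore has root mean square at most $4\sqrt s\,\|M\|_2$, which gives the upper bound. For the lower bound, replace $A$ by $I_k\otimes A$ and let $k\to\infty$. This changes neither $\|M\|_F/\sqrt n$ nor $\|M\|_2$. ∎

### 2.2. Other polynomial corrections

Any $u\in\mathbb P_{2m-1}$ can replace $h_m$ as a control variate, because $\operatorname{Tr}(u(A))=n\,\boldsymbol e_1^Tu(T_m)\boldsymbol e_1$ is known. Polynomial control variates are used, for example, in [12]. We recall two benchmarks.

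Let $\ell_m\phi\in\mathbb P_{m-1}$ interpolate a continuous function $\phi$ at the Ritz values. The Gauss rule integrates $(\ell_m\phi)^2$ exactly, which gives the Erdős–Turán bound [8]
$$\|\phi-\ell_m\phi\|_{L^2(\mu)}\le2E_{m-1}(\phi,J). \tag{2.2}$$
Next, let $u_*$ be the best approximation of $f$ from $\mathbb P_{2m-1}$, lowered by the constant $E_{2m-1}(f,J)$. Then $f(A)-u_*(A)$ is positive semidefinite and
$$\|f(A)-u_*(A)\|_F\le2\sqrt n\,E_{2m-1}(f,J). \tag{2.3}$$

Both bounds are sharp in the worst case, up to the factor $2$. Indeed, the alternation theorem provides finitely supported probability measures $\mu_\pm$ on $K$, with equal moments up to degree $d$, such that
$$E_d(f,K)=\tfrac12\int f\,\mathrm d(\mu_+-\mu_-). \tag{2.4}$$
For $\mu=(\mu_++\mu_-)/2$, this gives $\|f-u\|_{L^2(\mu)}\ge E_d(f,K)$ for all $u\in\mathbb P_d$. The weights of $\mu$ can be approximated by rational ones. By Bernstein's theorem [21, Chapter 8], the worst-case rates for analytic $f$ are thus $\rho^{-1}$ for the Lagrange interpolant and $\rho^{-2}$ for the best choice in $\mathbb P_{2m-1}$.

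### 2.3. A trace norm bound

The Hermite error matrix is well behaved in the trace norm, with no sign condition on the derivatives of $f$.

**Proposition 2.2.** *If $f\in C^1(J)$, then $\|M\|_F\le\|M\|_*\le2n\,E_{2m-2}(f',J)$.*

*Proof.* By (2.1),
$$\frac1{p_m(x)}=\beta_{m+1}\boldsymbol e_1^T(xI-T_m)^{-1}\boldsymbol e_m=\sum_{j=1}^m\frac{c_j}{x-\theta_j},$$
and $\sum_j|c_j|\le1$ by the Cauchy–Schwarz inequality. Hence $f-\ell_mf=p_m\phi$, where $\phi(x)=\sum_jc_jf[\theta_j,x]$ is continuous and bounded by $\max_J|f'|$.

The function $p_m(\phi-\ell_m\phi)$ differs from $f$ by an element of $\mathbb P_{2m-1}$, and it vanishes with its derivative at every $\theta_j$. It therefore equals $\eta_m$. By (2.2),
$$\|\eta_m\|_{L^1(\mu)}\le\|\phi-\ell_m\phi\|_{L^2(\mu)}\le2\max_J|f'|.$$
Subtracting an element of $\mathbb P_{2m-1}$ from $f$ leaves $\eta_m$ unchanged, and the claim follows. ∎

## 3. Growth of the Lanczos polynomials

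For $f(x)=1/(t-x)$, we have $\eta_m(x)=p_m(x)^2/\big(p_m(t)^2(t-x)\big)$. We therefore need to know how large $p_m$ can be on $J$, given its size at one point $t\notin J$. A qualitative link between these two quantities belongs to the theory of regular measures of Stahl and Totik [20]. We prove a quantitative one that is sharp on the exponential scale.

### 3.1. A comparison theorem for potentials

Let $\mathcal U([a,b])$ be the set of continuous, nonnegative functions on $\mathbb C$ of the form
$$U(x)=c+\int\log|x-y|\,\mathrm d\nu(y),$$
where $c\in\mathbb R$ and $\nu$ is a probability measure on $[a,b]$. As in the theory of comb mappings [9], we associate with $U$ the function
$$F(x)=\cosh\Big(c+\int\log(x-y)\,\mathrm d\nu(y)\Big).$$
Since $\nu$ has mass one, $F$ is single-valued and analytic off $[a,b]$. It equals $\cosh U$ on $(b,\infty)$ and $-\cosh U$ on $(-\infty,a)$.

If $\operatorname{Im}x>0$, the argument of $\cosh$ has positive real part and imaginary part in $(0,\pi)$, so $\operatorname{Im}F(x)>0$. By Nevanlinna's representation [6, Chapter II], $F$ is the sum of a real affine function and $\int(y-x)^{-1}\,\mathrm d\tau(y)$, for a finite positive measure $\tau$ on $[a,b]$. Consequently,
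$$F[x_0,x_1,x_2]=\int\frac{\mathrm d\tau(y)}{(y-x_0)(y-x_1)(y-x_2)}. \tag{3.1}$$

The following lemma bounds $U$ inside $J$ by its values outside $J$.

**Lemma 3.1.** *If $U\in\mathcal U(J)$ and $z$ is real with $0<|z|<1$, then*
$$\cosh U(z)\le|z|\cosh U(1/z).$$

*Proof.* The function $\xi(y)=(y-z)^2/(1-2zy+z^2)$ maps $J$ into $[0,1]$, because its denominator equals $(y-z)^2+1-y^2$. For $\zeta\in\mathbb C$, define $x_1,x_2$ by
$$(y-x_1)(y-x_2)=(y-z)^2-\zeta(1-2zy+z^2)=(1-2zy+z^2)(\xi(y)-\zeta).$$
Then
$$\widetilde U(\zeta):=U(x_1)+U(x_2)=\text{const}+\int\log|\zeta-\xi(y)|\,\mathrm d\nu(y)$$
belongs to $\mathcal U([0,1])$. The quadratic has the double root $z$ for $\zeta=0$, and the double root $1/z$ for $\zeta=\zeta_0:=1-z^{-2}<0$. Hence $\widetilde U(0)=2U(z)$ and $\widetilde U(\zeta_0)=2U(1/z)$.

Let $\widetilde F$ be the function associated with $\widetilde U$. For $\zeta_0<\zeta_1<0$ and $\zeta_2>1$, formula (3.1) gives $\widetilde F[\zeta_0,\zeta_1,\zeta_2]\le0$, that is, $\widetilde F[\zeta_1,\zeta_2]\le\widetilde F[\zeta_0,\zeta_2]$. Letting $\zeta_1\to0$ and $\zeta_2\to1$ yields
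$$\cosh\widetilde U(1)+\cosh\widetilde U(0)\le z^2\big(\cosh\widetilde U(1)+\cosh\widetilde U(\zeta_0)\big).$$
Since $z^2<1$, this remains true when $\cosh\widetilde U(1)$ is replaced by $1$ on both sides. The identity $1+\cosh2a=2\cosh^2a$ completes the proof. ∎

We can now show that the Green functions $\log\Phi_K$ of subintervals are extremal. The limiting case $t=\infty$ corresponds to Andrievskii's Remez-type inequalities in terms of capacity [1, Section 3.1].

**Theorem 3.2.** *For every $U\in\mathcal U(J)$ and every $t\in\mathbb C\setminus J$, there is an interval $K\subset J$ such that*
$$U(t)=\log\Phi_K(t)\qquad\text{and}\qquad\max_JU\le\log\gamma_K.$$

*Proof.* Let $L(x)=ax+b$ be the real affine function that interpolates $F$ at $t$ and $\bar t$. If $t$ is real, take the tangent line. For real $x\notin J$,
$$F(x)-L(x)=|x-t|^2F[t,\bar t,x].$$
By (3.1), this is nonpositive for $x>1$ and nonnegative for $x<-1$. Thus
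$$1\le\cosh U(x)\le\operatorname{sign}(x)L(x),\qquad x\in\mathbb R\setminus J. \tag{3.2}$$
In particular, $L(1)\ge1$ and $L(-1)\le-1$, so $L=L_K$ for an interval $K\subset J$. The equality $L_K(t)=F(t)$ gives $\Phi_K(t)=e^{U(t)}$.

Moreover, $\cosh\log\gamma_K=\max_J|L|=a+|b|$. For $0<|z|<1$, Lemma 3.1 and (3.2) give
$$\cosh U(z)\le|z|\,|L(1/z)|\le a+|b|.$$
The points $z=0,\pm1$ follow by continuity. ∎

### 3.2. Orthonormal polynomials

Theorem 3.2 applies to the Lanczos polynomials at the cost of a polynomial factor.

**Proposition 3.3.** *Let $\Gamma\subset\mathbb C\setminus J$ be compact. There is $c_\Gamma>0$ such that, for every $A$, $m$ and $t\in\Gamma$, some interval $K\subset J$ satisfies*
$$\max_J|p_m|\le\gamma_K^m,\qquad |p_m(t)|\ge c_\Gamma\,m^{-3}\,\Phi_K(t)^m.$$

*Proof.* For $\zeta\notin J$, let $\omega_\zeta$ be the harmonic measure of $\overline{\mathbb C}\setminus J$ at $\zeta$. It is a probability measure on $J$ with a continuous potential. Its density is at most $C(1-x^2)^{-1/2}$, locally uniformly in $\zeta$. The balayage identity [19, Section II.4] states that
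$$\log|\zeta-y|=\log\Phi_J(\zeta)+\int\log|x-y|\,\mathrm d\omega_\zeta(x),\qquad y\in J. \tag{3.3}$$

The polynomial $Q=p_0^2+\dots+p_m^2$ has degree $2m$ and is at least $1$ on $\mathbb R$. Let $\nu$ be the average of $\omega_\zeta$ over its zeros $\zeta$. By (3.3), for a suitable constant $c$, the function $U=c+\int\log|\cdot-y|\,\mathrm d\nu(y)$ equals $\frac1{2m}\log Q$ on $J$. By the minimum principle, $U\in\mathcal U(J)$. Take $K$ from Theorem 3.2. On $J$ we then have $|p_m|\le\sqrt Q=e^{mU}\le\gamma_K^m$.

Now set $\zeta=t$ in (3.3), and integrate in $y$ against $m\nu-\sum_j\delta_{\theta_j}$, which has total mass zero. We obtain
$$mU(t)-\log|p_m(t)|=\frac12\int\log\frac{Q}{p_m^2}\,\mathrm d\omega_t.$$
Put $d(x)=\min_j|x-\theta_j|$. By (2.1), $Q/p_m^2\le1+d^{-2}\le5d^{-2}$ on $J$. Jensen's inequality gives
$$\int\log\frac1d\,\mathrm d\omega_t\le3\log\sum_{j=1}^m\int|x-\theta_j|^{-1/3}\,\mathrm d\omega_t(x)\le3\log(C_\Gamma m),$$
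because $\int_J|x-\theta|^{-1/3}(1-x^2)^{-1/2}\,\mathrm dx$ is bounded uniformly in $\theta\in J$. Since $e^{U(t)}=\Phi_K(t)$, this proves the second inequality. ∎

## 4. The worst-case rate

We treat analytic functions first, and then show that the rate is infinite for all others. Finally, we identify the functions for which it is below one.

### 4.1. Analytic functions

Let $f$ be analytic on $J$. For $1<q\le\infty$ and $t\notin J$, define
$$R(f,q)=\sup_{K\subsetneq J}\frac{\min\{\gamma_K,q\}}{\rho_K^2},\qquad \Psi_q(t)=\sup_{K\subset J}\frac{\min\{\gamma_K,q\}}{\Phi_K(t)^2},\qquad\Omega=\bigcup_{K\subsetneq J}\mathcal E_K(\rho_K).$$

**Lemma 4.1.** *The function $f$ has a single-valued analytic extension to $\Omega\supset J$. The supremum defining $\Psi_q$ is attained. Moreover, $\Psi_q$ is continuous on $\mathbb C\setminus J$, tends to zero at infinity, and is at most $R(f,q)$ outside $\Omega$.*

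*Proof.* The extension of $f|_K$ agrees with $f$ on the interval $J\cap\mathcal E_K(\rho_K)$. If two of the ellipses meet, their intersection is convex and symmetric about $\mathbb R$. Their real sections and $J$ are then pairwise intersecting intervals, two of them open, so they share a subinterval. Hence the two extensions agree.

We have $\gamma_K\le8/|K|$ and $\Phi_K(t)\ge2\operatorname{dist}(t,J)/|K|$. The quotient defining $\Psi_q$ is therefore at most $2|K|/\operatorname{dist}(t,J)^2$, and it extends continuously by zero to degenerate intervals. Compactness of the set of endpoints gives attainment and continuity, and the same bound gives the decay. Outside $\Omega$ we have $\Phi_K(t)\ge\rho_K$ for all $K\subsetneq J$. This proves the last claim, with $K=J$ covered by continuity. ∎

**Theorem 4.2.** *If $f$ is analytic on $J$ and $1<q\le\infty$, then*
$$\limsup_{m\to\infty}W_m(f,q)^{1/m}=R(f,q).$$

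*Proof.* **Upper bound.** Fix $\lambda>R(f,q)$. By Lemma 4.1, the set $S=J\cup\{\Psi_q\ge\lambda\}$ is a compact subset of $\Omega$. Choose a cycle $\Gamma$ in $\Omega\setminus S$ with winding number one on $S$ and zero outside $\Omega$. Hermite's formula [21, Chapter 11] gives
$$\eta_m(x)=\frac{p_m(x)^2}{2\pi i}\int_\Gamma\frac{f(t)\,\mathrm dt}{p_m(t)^2(t-x)},\qquad x\in J.$$
Apply Proposition 3.3 at a point $t\in\Gamma$ where $|p_m|$ is smallest. Since $\sum_ip_m(\lambda_i)^2=n\le q^{2m}$,
$$\|p_m^2\|_{L^2(\mu)}\le\max_i|p_m(\lambda_i)|\le\min\{\gamma_K,q\}^m.$$
Therefore $\|\eta_m\|_{L^2(\mu)}\le Cm^6\,\Psi_q(t)^m\le Cm^6\lambda^m$, with $C$ independent of $A$ and $m$.

**Lower bound.** Fix $K\subsetneq J$ with $\rho_K<\infty$, and fix $1<\gamma<\min\{\gamma_K,q\}$. It suffices to show that the upper limit is at least $\gamma/\rho_K^2$. The error matrix is invariant under affine changes of variable, so we use coordinates in which $K=[-1,1]$ and $J$ is a larger interval. Write $t=(w+w^{-1})/2$.

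*Choice of the outlier.* For $z\in J$ with $\gamma<\Phi_K(z)<q$, the function $g(t)=f[t,z]$ is analytic in $\mathcal E_K(\rho_K)$. It has the expansion
$$g(t)\,\frac{w-w^{-1}}2=\sum_{k\ge1}b_k(w^k-w^{-k}),\qquad b_k=\frac1{2\pi i}\int_{|w|=r}g(t)\,w^{-k}\,\mathrm dt,$$
for any $1<r<\rho_K$. We claim that $z$ can be chosen so that
$$\limsup_{m\to\infty}|b_{2m}|^{1/m}=\rho_K^{-2}. \tag{4.1}$$
If (4.1) fails, the odd part of $g$ extends to a larger ellipse. On $K$ we have
$$(t^2-z^2)\,g_{\rm odd}(t)=t\,f_{\rm even}(t)+z\,f_{\rm odd}(t)-t\,f(z).$$
If (4.1) failed for two values of $z$, then $f_{\rm odd}$ and $tf_{\rm even}$ would both extend to a larger ellipse. So would $f$, contradicting the definition of $\rho_K$.

*The matrix.* Put $\varphi=\Phi_K(z)$, and choose $\delta>0$ with $\varphi e^{-\delta}>\gamma$ and $\varphi e^\delta<q$. Let $n=\lfloor(\varphi e^\delta)^{2m}\rfloor$ and $\epsilon=1/(n-1)$. Take
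$$A=A_0\oplus[z],$$
where $A_0$ is the Jacobi matrix of order $n-1$ of the Chebyshev polynomials $C_k(t)=(w^k+w^{-k})/2$. The spectral measure of $A$ is proportional to $\mu_0+\epsilon\delta_z$. For large $m$, the probability measure $\mu_0$ has the moments of the arcsine distribution up to degree $2m$.

Let $H(t,z)=1+2\sum_{k=1}^{m-1}C_k(t)C_k(z)$ be the reproducing kernel of $\mathbb P_{m-1}$ in $L^2(\mu_0)$. By Uvarov's formula [22], $p_m$ is a multiple of
$$P(t)=C_m(t)-\frac{\epsilon\,C_m(z)}{1+\epsilon H(z,z)}\,H(t,z).$$
Indeed, $\int Pu\,\mathrm d\mu_0=-\epsilon P(z)u(z)$ for all $u\in\mathbb P_{m-1}$.

*The error at the outlier.* Choose $r<\rho_K$ with $r^2>\rho_K$ and $re^\delta>\rho_K$. Since $|H(t,z)|\le2m(\Phi_K(t)\varphi)^m$, we have $|P(z)|=(1+o(1))\varphi^m/2$ and
$$P(t)=\tfrac12w^m\big(1+O(r^{-2m}+me^{-2\delta m})\big),\qquad|w|=r.$$
By the argument principle, all zeros of $P$ lie inside this ellipse for large $m$. The Newton form of the interpolation error then gives
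$$\frac{\eta_m(z)}{P(z)^2}=\frac1{2\pi i}\int_{|w|=r}\frac{g(t)}{P(t)^2}\,\mathrm dt=4b_{2m}+O\big(r^{-4m}+m(re^\delta)^{-2m}\big).$$
The remainder is exponentially smaller than $\rho_K^{-2m}$. Since $\|M\|_F\ge|\eta_m(z)|$, (4.1) yields
$$\limsup_{m\to\infty}\Big(\frac{\|M\|_F}{\sqrt n}\Big)^{1/m}\ge\frac{\varphi^2\rho_K^{-2}}{\varphi e^\delta}>\frac\gamma{\rho_K^2}.\qquad∎$$

The Hermite correction therefore misses the benchmark (2.3) even when $q$ is close to one.

**Corollary 4.3.** *If $f$ is analytic on $J$ and $\rho<\infty$, then $R(f,q)>\rho^{-2}$ for all $q>1$, and*
$$R(f,q)=q\,\rho^{-2}\big(1-O((q-1)^2)\big)\qquad\text{as }q\to1.$$

*Proof.* Since $\rho_K\ge\rho$, we have $R(f,q)\le q\rho^{-2}$. For $K=[-1+\epsilon,1]$, we have $\gamma_K\ge1+\sqrt\epsilon$ and $\rho_K\le\max_{\Phi_J(t)=\rho}\Phi_K(t)=\rho+O(\epsilon)$. Taking $\epsilon=(q-1)^2$ proves the expansion. The strict inequality follows because $R(f,q)$ is nondecreasing in $q$. ∎

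In particular, for such $f$ and any $\alpha<1$, no bound $\|M\|_F\le Cn^{\alpha}\rho^{-2m}$ holds for all $A$ and $m$.

### 4.2. Nonanalytic functions

For a finitely supported positive measure $\mu$ on $J$, let $G_m\mu$ be its Gauss rule. This is the unique positive measure with at most $m$ atoms and the same moments up to degree $2m-1$. Put
$$\operatorname{err}_m(\mu)=\int f\,\mathrm d(\mu-G_m\mu).$$
By uniqueness and compactness, $G_m$ is weakly continuous, and hence so is $\operatorname{err}_m$.

Hermite interpolation describes how a Gauss rule responds to a change of the moments; see Gautschi [11, Section 2.1] and the sensitivity study [17]. We use this fact to bound the response in terms of $W_m(f)$.

**Lemma 4.4.** *Let $\mu$ and $\nu$ be finitely supported positive measures on $J$, of masses $1$ and $\epsilon\le1$. If $\nu$ has more than $m$ atoms, then*
$$|\operatorname{err}_m(\mu+\nu)-\operatorname{err}_m(\mu)|\le3W_m(f)\sqrt\epsilon.$$

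*Proof.* For $0<\tau\le1$, the nodes and weights of $G_m(\mu+\tau\nu)$ are smooth in $\tau$. The derivative of $\int f\,\mathrm dG_m(\mu+\tau\nu)$ at a given $\tau$ involves only the values of $f$ and $f'$ at the nodes. We may therefore replace $f$ by its Hermite interpolant at those nodes, which the rule integrates exactly. Writing $\eta^\tau$ for the interpolation error, we get
$$\frac{\mathrm d}{\mathrm d\tau}\operatorname{err}_m(\mu+\tau\nu)=\int\eta^\tau\,\mathrm d\nu.$$
By approximation with rational weights, $W_m(f)$ bounds the $L^2$ interpolation error for every finitely supported probability measure with more than $m$ atoms. Hence
$$\Big|\int\eta^\tau\,\mathrm d\nu\Big|^2\le\frac\epsilon\tau\int(\eta^\tau)^2\,\mathrm d(\mu+\tau\nu)\le\frac{2\epsilon}\tau\,W_m(f)^2.$$
Take square roots and integrate over $(0,1]$. ∎

**Theorem 4.5.** *If $f$ is not analytic on $J$, then $\limsup_{m\to\infty}W_m(f)^{1/m}=\infty$.*

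*Proof.* Suppose that $W_m(f)\le\lambda^m$ for all large $m$, with $\lambda>1$. Fix $K\subset J$ and $\vartheta$ with $\lambda|K|/2<\vartheta<1$. Let $\mu$ be a finitely supported probability measure on $K$, and put $\mu'=G_{m-1}\mu$. Constants below do not depend on $\mu$ or $m$.

We first match the moments of $\mu$ and $\mu'$ by adding small measures. Let $u\in\mathbb P_{2m-1}$ satisfy $|u|\le1$ on $J$. Its Chebyshev coefficients are at most $2$ in modulus, so its coefficients of $x^{2m-1}$ and $x^{2m-2}$ are at most $2^{2m-1}$ in modulus. Thus $|u^{(2m-2)}|/(2m-2)!\le m4^m$ on $J$. Interpolation at $2m-2$ Chebyshev points of $K$ gives
$$E_{2m-3}(u,K)\le8m(|K|/2)^{2m-2}.$$
Since $\mu-\mu'$ annihilates $\mathbb P_{2m-3}$, it acts on $\mathbb P_{2m-1}\subset C(J)$ as a functional of norm at most $16m(|K|/2)^{2m-2}$.

By the Hahn–Banach and Carathéodory theorems, this functional is represented by a finitely supported signed measure $\nu'-\nu$ on $J$ whose total variation is that norm. Add a common small measure with $m+1$ atoms to both parts. We obtain positive measures $\nu,\nu'$, of mass at most $\epsilon_m=Cm(|K|/2)^{2m}$, such that
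$$G_m(\mu+\nu)=G_m(\mu'+\nu').$$
It follows that
$$\operatorname{err}_m(\mu+\nu)-\operatorname{err}_m(\mu'+\nu')=\operatorname{err}_{m-1}(\mu)+\int f\,\mathrm d(\nu-\nu').$$
Apply Lemma 4.4 to both terms on the left, and use $\operatorname{err}_m(\mu')=0$. For large $m$ this gives
$$|\operatorname{err}_m(\mu)-\operatorname{err}_{m-1}(\mu)|\le6\lambda^m\sqrt{\epsilon_m}+2\epsilon_m\max_J|f|\le C\vartheta^m.$$

Since $\operatorname{err}_k(\mu)=0$ for large $k$, summation yields $|\operatorname{err}_m(\mu)|\le C\vartheta^m$, uniformly in $\mu$. The measures in (2.4) with $d=2m-1$ have the same Gauss rule, so
$$E_{2m-1}(f,K)=\tfrac12\big(\operatorname{err}_m(\mu_+)-\operatorname{err}_m(\mu_-)\big)\le C\vartheta^m.$$
By Bernstein's converse theorem [21, Chapter 8], geometric decay of these errors implies that $f|_K$ extends analytically to a neighborhood of $K$. Covering $J$ by overlapping short intervals shows that $f$ is analytic on $J$. ∎

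### 4.3. The region of convergence

Define the open set
$$\mathcal T=\{x+iy:\ 27y^2<(1+|x|)^2(5-4|x|)\}.$$
Its boundary consists of arcs of two Tschirnhausen cubics. It crosses the axes at $\pm5/4$ and $\pm i\sqrt{5/27}$.

**Lemma 4.6.** *We have $\bigcup_{K\subsetneq J}\mathcal E_K(\sqrt{\gamma_K})=\mathcal T$.*

*Proof.* First let $K=[1-2v^2,1]$, with $0<v<1$. Then $\cosh\log\gamma_K=2v^{-2}-1$, so $\cosh\log\sqrt{\gamma_K}=1/v$. The ellipse has a focus at $1$, semimajor axis $v$ and eccentricity $v$. For $t=x+iy$, its focal description is
$$|t-1|<v(2-x)-v^3.$$
This has no solutions with $x\le-1$ or $x\ge2$. For $-1<x<2$, the maximum of the right-hand side over $v$ is $2((2-x)/3)^{3/2}$. Since
$$4(2-x)^3-27(x-1)^2=(1+x)^2(5-4x),$$
the union of these ellipses is
$$\mathcal L=\{x+iy:\ x>-1,\ 27y^2<(1+x)^2(5-4x)\}.$$

Every other $K\subsetneq J$ with $\gamma_K=\Phi_K(-1)$ is the image of one of these intervals under a contraction centered at $-1$. The contraction maps the corresponding ellipses to each other, and maps $\mathcal L$ into itself. By symmetry, the full union is $\mathcal L\cup(-\mathcal L)$. This equals $\mathcal T$, because $(1+x)^2(5-4x)\ge(1-x)^2(5+4x)$ on $[0,1]$. ∎

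**Theorem 4.7.** *Let $R=\limsup_{m\to\infty}W_m(f)^{1/m}$. Then $R\le1$ if and only if $f$ extends analytically to $\mathcal T$. Moreover, $R<1$ if and only if $f$ extends analytically to a neighborhood of $\overline{\mathcal T}$.*

*Proof.* By Theorems 4.2 and 4.5, we may assume that $f$ is analytic on $J$ and that $R=R(f,\infty)$. Then $R\le1$ means that $\rho_K\ge\sqrt{\gamma_K}$ for all $K\subsetneq J$. The first claim follows from Lemmas 4.1 and 4.6.

The same lemmas show that $\Psi_\infty\ge1$ on $\overline{\mathcal T}\setminus J$ and $\Psi_\infty<1$ outside $\overline{\mathcal T}$. If $R<1$, then $\Psi_\infty<1$ outside $\Omega$, so $\overline{\mathcal T}\subset\Omega$. Conversely, let $f$ be analytic in an open set $\Omega'\supset\overline{\mathcal T}$. There is $\lambda\in(0,1)$ with $\Psi_\infty\le\lambda$ outside $\Omega'$. Hence $\mathcal E_K(\sqrt{\gamma_K/\lambda})\subset\Omega'$ for all $K$, and $R\le\lambda$. ∎

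For example, the Fermi–Dirac function $1/(1+e^{\beta x})$ with $\beta>0$ has $R>1$ exactly when $\beta>\pi\sqrt{27/5}\approx7.3$.

## 5. Examples

### 5.1. Log-determinant and trace of the inverse

By affine invariance, the results apply with $[1,\kappa]$, $\kappa>1$, in place of $J$.

**Corollary 5.1.** *Let $f$ be analytic in $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and singular at $0$. For spectra in $[1,\kappa]$,*
$$R(f,q)=\frac{1+v}{1-v}\Big(\frac{r-1}{r+1}\Big)^2,\qquad v=\min\Big\{\frac{q-1}{q+1},\sqrt{\frac\kappa{\kappa+3}}\Big\},\qquad r=\sqrt{\kappa-(\kappa-1)v^2},$$
*where $(q-1)/(q+1)$ is read as $1$ for $q=\infty$. In particular,*
$$R(f,\infty)=\frac{(\kappa+3)^{3/2}+\sqrt\kappa\,(\kappa-9)}{(\kappa+3)^{3/2}-\sqrt\kappa\,(\kappa-9)}. \tag{5.1}$$

*Proof.* Here $\rho_K=\Phi_K(0)$. Among subintervals of a given length, the leftmost one maximizes $\gamma_K$ and minimizes $\rho_K$. For $K=[1,r^2]$ and $v=\sqrt{(\kappa-r^2)/(\kappa-1)}$, we have
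$$\gamma_K=\frac{1+v}{1-v},\qquad\rho_K=\frac{r+1}{r-1},\qquad\frac{\mathrm d}{\mathrm dv}\log\frac{\gamma_K}{\rho_K^2}=\frac{2}{1-v^2}\Big(1-\frac{2v}r\Big).$$
Thus $\gamma_K/\rho_K^2$ increases until $r=2v$, that is, until $v^2=\kappa/(\kappa+3)$, and then decreases. The quantity $q/\rho_K^2$ decreases in $v$, which proves the first formula. At $r=2v$ the value is $(1+4v^3-3v)/(1-4v^3+3v)$, which is (5.1). ∎

The table compares (5.1) with the benchmarks of Section 2.2. The last column corresponds to the spectral interval of the log-determinant experiment in [18].

| Worst-case rate | $\kappa=2$ | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ | $\kappa=756$ |
|---|---|---|---|---|---|
| Best polynomial, $\rho^{-2}$ | 0.029 | 0.111 | 0.25 | 0.669 | 0.865 |
| Lagrange, $\rho^{-1}$ | 0.172 | 0.333 | 0.5 | 0.818 | 0.930 |
| Hermite, $R(f,\infty)$ | 0.061 | 0.299 | 1 | 14.4 | 112 |

These rates concern the worst case over all orders $n$. They do not conflict with the gains reported in [18] for particular matrices with $n\approx10^4$.

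### 5.2. Entropy and log-determinant of a tree Laplacian

When the spectral interval may grow with $n$, the loss already occurs for fixed $m$. The following example is a connected, unweighted graph, and it also covers Rademacher vectors.

**Proposition 5.2.** *Fix $m\ge2$, and let $f(x)=-x\log x$ or $f(x)=\log(x+\alpha)$ with $\alpha>0$. Let $A$ be the Laplacian of the tree on $n$ vertices obtained by attaching $d=\lfloor n^{1/(2m-1)}\rfloor$ leaves to one end of a path. As $n\to\infty$,*
$$\|M\|_F=\Theta(n),\qquad\|M-\operatorname{diag}(M)\|_F=\Omega\big(n^{1-1/(4m-2)}\big),\qquad\|f(A)\|_F=O(\sqrt n).$$

*Proof.* The matrix $A$ is the sum of a star Laplacian and a path Laplacian. By Weyl's inequalities, it has one eigenvalue $\lambda\in[d+1,d+5]$, and all others lie in $[0,5]$. This gives the last estimate.

Also, $A$ differs from the Laplacian of the $n$-vertex path by a matrix of rank at most $2d$. The distribution of its bounded eigenvalues therefore tends to the arcsine law on $[0,4]$. The contribution $\lambda^k/n$ to the $k$th moment tends to $0$ for $k\le2m-2$, and to $1$ for $k=2m-1$. Thus $T_m$ tends to the Jacobi matrix of that law with its last diagonal entry increased. In particular, the Ritz values stay in a compact subset of $(0,\infty)$.

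Let $\pi_m(x)=\prod_j(x-\theta_j)$. The integral representation in [18, Section 4.3.2], which follows the approach of [10], reads
$$\eta_m(x)=-\pi_m(x)^2\int_0^\infty\frac{\chi(t)\,\mathrm dt}{\pi_m(-t)^2(x+t)},\qquad x\ge0.$$
Here $\chi(t)=t$ for the entropy, and $\chi$ is the indicator of $(\alpha,\infty)$ for the logarithm. It follows that $\eta_m=O(1)$ on $[0,5]$ and $|\eta_m(\lambda)|=\Theta(\lambda^{2m-1})=\Theta(n)$. If $\boldsymbol v$ is a unit eigenvector for $\lambda$, then
$$\|M-\eta_m(\lambda)\boldsymbol v\boldsymbol v^T\|_F=O(\sqrt n),$$
which proves the first estimate.

Label the center of the star by $0$. For $i\ne0$ we have $\lambda v_i^2\le A_{ii}\le2$. On the attached leaves $v_i=-v_0/(\lambda-1)$, so $v_0^2\big(1+d/(\lambda-1)^2\big)\le1$. The off-diagonal part of $\boldsymbol v\boldsymbol v^T$ therefore has squared Frobenius norm
$$1-\sum_iv_i^4\ge1-\max_iv_i^2=\Omega(1/d).$$
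The second estimate follows. ∎

The basis matrices in this example have only $O(n)$ nonzero entries, so fill-in is no obstacle. Nevertheless, `GLHutch` has variance $\Theta(n^2/s)$ with Gaussian vectors and $\Omega(n^{2-1/(2m-1)}/s)$ with Rademacher vectors. Hutchinson's estimator applied to $f(A)$ has variance $O(n/s)$.

## Conclusions

We determined the worst-case exponential rate of the Hermite correction for global Lanczos. Uniform geometric convergence holds exactly when $f$ is analytic on $\overline{\mathcal T}$, which for the logarithm on $[1,\kappa]$ means $\kappa<9$. A bound of order $\sqrt n\,\rho^{-2m}$ therefore needs an assumption on the spectrum, such as the well-spread Ritz values in [18]. When an interval containing the spectrum is known, the polynomial in (2.3) achieves the rate $\rho^{-2}$ for that interval from the same matrix $T_m$, with a semidefinite remainder. The sharp subexponential factors, and the rate for nonanalytic functions under a restriction on $n$, remain open.
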